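# AGGREGATED CONVEXITY CUTS FOR FACIAL DISJUNCTIVE PROGRAMS CAN REPLACE EXPONENTIALLY MANY DISJUNCTIVE CUTS

Claude

*Autonomous unpublished manuscript*

Sen and Sherali summed the $q$ disjunctions of a facial disjunctive program into one reverse convex constraint, and recommended deriving convexity cuts from the sum. We ask how many conventional cuts, each drawn from one disjunction, such a cut can be worth. If every disjunction has two terms, $O(q^2\log(1/\eta))$ conventional cuts always reproduce the ordinary convexity cut to relative accuracy $\eta$, although exact reproduction can take $2^{q-1}$. With three terms, there are bounded programs in which one aggregated cut closes the entire gap, while fewer than $2^{q-1}$ conventional cuts close at most a fraction $2^{-q}$ of it. We then construct infeasible mixed 0-1 programs, with $n$ binary variables and polynomial encoding length, that are refuted by fewer than $n$ aggregated cuts from suitably chosen bases. Branch-and-cut needs size $2^{n/8-O(\log^2 n)}$ on them. This holds for arbitrary disjunctive cuts on the binary variables, counted by their terms, together with Lovász–Schrijver, Sherali–Adams and Lasserre cuts whose multipliers are polynomials of a fixed degree in the binary variables. The lower bounds allow neither new variables nor branching on continuous ones.

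*Key words:* Facial disjunctive programs, convexity/intersection cuts, reverse convex constraints, branch-and-cut, cutting plane proofs.

## 1. Introduction

A facial disjunctive program (FDP) optimizes a linear function over

$$S=\{x\in P:\ \min_{h\in Q_i}a_{ih}(x)=0,\ i=1,\dots,q\},\tag{1.1}$$

where $P$ is a pointed polyhedron, the $Q_i$ are finite, and each $a_{ih}$ is affine and nonnegative on $P$. The $i$th condition is a disjunction with $|Q_i|$ terms. Mixed 0-1 programs and linear complementarity problems have two terms per disjunction. Sen and Sherali (1987, Proposition 2.1) observed that

$$S=\{x\in P:\ g(x)\le0\},\qquad g(x)=\sum_{i=1}^q\min_{h\in Q_i}a_{ih}(x).\tag{1.2}$$

Since $g$ is concave, it yields a convexity cut in the sense of Tuy (1964), Balas (1971) and Glover (1973). We call this an *aggregated cut*. For 0-1 variables it is the octahedral cut of Balas, Bowman, Glover and Sommer (1971). It takes every disjunction into account and is computed from one simplex tableau. Sen and Sherali expected it to be deeper than cuts that use one disjunction at a time, and gave an example with two complementarity conditions. The question behind their proposal is whether aggregation achieves anything that a moderate number of conventional cuts cannot. This paper answers that question.

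Cuts from multiple disjunctions are known to be powerful for general integer variables. See Cook, Kannan and Schrijver (1990) and Basu, Bonami, Cornuéjols and Margot (2011), and the slow convergence examples of Basu, Conforti, Di Summa and Jiang (2020). These results concern closures or the number of rounds of cuts. For a bounded FDP, however, $q$ rounds always give the convex hull (Balas (1998)). An exponential separation must therefore count individual cuts.

Such counts have been studied in proof complexity. Pudlák (1997) and Dash (2005, 2010) bounded the length of proofs with rounding, lift-and-project and split cuts. Gläser and Pfetsch (2023) obtained a bound of $2^{\Omega(n^{1/6-\epsilon})}$ for branching on general splits. Dadush and Tiwari (2020) obtained $2^n/n$ for branching proofs of a compact mixed-integer system. Recently, Sheshadri (2026) proved an exponential bound for Lovász–Schrijver proofs with squares, with rounding and reuse of cuts allowed. Several of these results hold for pure 0-1 programs, whereas ours need continuous variables. Our contribution is a separation: the instances are hard for the standard cuts taken together, with an exponent linear in the number of binary variables, and yet are solved by a few convexity cuts.

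Section 2 introduces a polytope on which one aggregated cut reaches the optimum. Section 3 shows that the number of terms governs the value of aggregation. With two terms the cut can be approximated by polynomially many conventional cuts, and with three terms it cannot in general. Section 4 contains the main result, a separation from branch-and-cut on infeasible mixed 0-1 programs. Section 5 gives a small example.

## 2. Aggregated cuts and conventional cuts

Let $f$ be a vertex of $P$ with $g(f)>0$, and choose a basis at $f$. With nonbasic variables $s_j\ge0$, every $x\in P$ has the form $x=f+\sum_js_jr^j$. The aggregated cut is

$$\sum_j s_j/\beta_j\ge1,\qquad \beta_j=\sup\{\lambda:\ g(f+\lambda r^j)\ge0\},\tag{2.1}$$

where $1/\infty=0$. Each $\beta_j$ is obtained from a piecewise linear function of one variable, so (2.1) is computable in polynomial time. The cut remains valid if $g$ is summed over only some of the disjunctions.

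Throughout, an inequality is written $L\ge0$ with $L$ affine, and an equation is treated as two inequalities.

**Definition 2.1.** Let $J\subseteq\{1,\dots,q\}$. A *$J$-cut* is an inequality satisfied by all points of the current relaxation that satisfy the disjunctions in $J$. The current relaxation is $P$ together with all earlier cuts. A $J$-cut with $|J|=1$ is *conventional*.

Thus a conventional cut may use the entire relaxation, and not only a tableau.

Let $q\ge2$ and $0<\varepsilon\le1$, and let $\kappa=(\kappa_h)$ be a 0-1 vector with at least one zero entry. Consider the constraints

$$a_{jh}+w_j\ge\kappa_h\delta\quad(j=1,\dots,q;\ \text{all }h),\qquad \sum_{j=1}^q w_j+\varepsilon\delta=0,\qquad\delta\le U,\tag{2.2}$$

in variables $a_{jh},w_j,\delta$, where $U>0$. The disjunctions are $\min_ha_{jh}=0$.

**Lemma 2.1.** *Suppose that the constraints of a polyhedron include (2.2), and that all of (2.2) are tight at a vertex $f$. Then some basis at $f$ gives the aggregated cut $\delta\le0$ for $g=\sum_j\min_ha_{jh}$.*

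**Proof.** The constraints (2.2) are linearly independent, so they extend to a basis at $f$. The slacks $s_{jh}=a_{jh}+w_j-\kappa_h\delta$ and $t=U-\delta$ are then nonbasic, and

$$g=\varepsilon\delta+\sum_j\min_h(s_{jh}+\kappa_h\delta).$$

On every ray except that of $t$, we have $\delta=U$ and $g\ge\varepsilon U>0$. On the ray of $t$ all $s_{jh}$ vanish, so $g$ has the sign of $\delta$. Hence (2.1) reads $t/U\ge1$. □

Let $P(\kappa,\varepsilon)$ be the polytope defined by (2.2) with $U=1$, together with $\delta\ge-1$ and $0\le a_{jh}\le2$. The objective is to maximize $\delta$. All of (2.2) are tight at the point $\delta=1$, $w_j=-\varepsilon/q$, $a_{jh}=\kappa_h+\varepsilon/q$, and hence at some vertex. The origin satisfies the disjunctions. So the linear programming bound is $1$, the optimal value is $0$, and one aggregated cut at an optimal vertex closes the gap.

## 3. The threshold between two and three terms

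We first show that, for two-term disjunctions, conventional cuts approach an aggregated cut at a rate that is independent of the data. The proof lifts inequalities from faces, as in Balas (1998) and Dash (2005). Repeated contraction of a bound is also used, for cross cuts, by Bhardwaj and Narayanan (2026).

**Theorem 3.1.** *Suppose that every disjunction in (1.1) has two terms, and let $0<\eta<1$. For any aggregated cut (2.1), there is a sequence of at most $2q\lceil q\ln(1/\eta)\rceil$ conventional cuts after which $\sum_js_j/\beta_j\ge1-\eta$ is valid.*

**Proof.** Denote the two functions of disjunction $i$ by $a_i$ and $a_i'$, and put $\alpha_i=a_i(f)$, $\alpha_i'=a_i'(f)$. Label them so that $\alpha_i\ge\alpha_i'\ge0$ and $\alpha_1\ge\dots\ge\alpha_q$. Let $\delta=1-\sum_js_j/\beta_j$, let $v^j=f+\beta_jr^j$ when $\beta_j<\infty$, and define

$$w_i=-\sum_{\beta_j<\infty}\frac{s_j}{\beta_j}\min\{a_i(v^j),a_i'(v^j)\}-\sum_{\beta_j=\infty}s_j\min\{\nabla a_i\,r^j,\nabla a_i'\,r^j\}.$$

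We have $x=\delta f+\sum_{\beta_j<\infty}(s_j/\beta_j)v^j+\sum_{\beta_j=\infty}s_jr^j$. Also $g(v^j)=0$, and $g$ has nonnegative asymptotic slope on the rays with $\beta_j=\infty$. Therefore, on $P$,

$$a_i+w_i\ge\alpha_i\delta,\qquad a_i'+w_i\ge\alpha_i'\delta,\qquad\sum_iw_i\le0.\tag{3.1}$$

Initially $\delta\le1$ is valid. It suffices to show that $2q$ cuts turn a valid bound $\delta\le\tau$, with $\tau>0$, into $\delta\le\theta\tau$, where $\theta=1-1/q$.

First add the $q$ inequalities $w_i\ge\alpha_i(\delta-\tau)$. By (3.1) and $\delta\le\tau$, the $i$th of these is valid on both terms of disjunction $i$.

Let $F_k$ be the face $a_1'=\dots=a_k'=0$ of the current relaxation. We make $\delta\le\theta\tau$ valid on $F_k$ for $k=q,q-1,\dots,0$ in turn. On $F_q$, (3.1) gives $\delta g(f)\le0$, so no cut is needed. Suppose that the bound holds on $F_k$. At a point of $F_{k-1}$ with $a_k=0$ and $\delta>0$,

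$$0\ge\sum_iw_i\ge\delta\sum_{i<k}\alpha_i'+\alpha_k\delta-(q-1)\alpha_k(\tau-\delta).$$

If $\alpha_k=0$, then $\sum_{i<k}\alpha_i'=g(f)>0$, which is impossible. So $\alpha_k>0$ and $\delta\le\theta\tau$.

Thus, on each term of disjunction $k$, the bound holds wherever the nonnegative function $\pi=\sum_{i<k}a_i'$ vanishes. It follows that $\delta\le\theta\tau+\lambda\pi$ is valid on both terms for large $\lambda$. This is Farkas' lemma if $\pi$ vanishes somewhere on the term. Otherwise $\pi$ is bounded away from zero there, and we use $\delta\le\tau$. Adding this cut establishes the bound on $F_{k-1}$. □

The tolerance $\eta$ cannot be removed, even for a complementarity problem. In the next two proofs, $\gamma_j(L)$ is the coefficient of $w_j$ in $L$, and $\omega_j$ is the unit vector in the coordinate $w_j$.

**Theorem 3.2.** *Let $\kappa=(\kappa_0,\kappa_1)=(0,1)$. If $\delta\le0$ is valid after a sequence of $J_t$-cuts, $t=1,\dots,N$, is added to $P(\kappa,\varepsilon)$, then $\sum_t2^{|J_t|}\ge2^q-1$.*

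**Proof.** For $\sigma\in\{0,1\}^q$, let $o^\sigma\in S$ have $\delta=0$, $w=0$, $a_{j\sigma_j}=0$ and $a_{j,1-\sigma_j}=1$. Let $|\sigma|=\sum_j\sigma_j$. When $\sigma_i=0$, let $m^i$ be the midpoint of $o^\sigma$ and $o^{\sigma+e_i}$, and let $u^i$ be the direction with $\delta=1$, $w=\sigma-(|\sigma|+\varepsilon)e_i$ and $a=0$.

Call $\sigma$ *exceptional* for a $J$-cut $L$ if $L(o^\sigma)=0$ and $L(o^{\sigma+e_i})>0$ for all $i\notin J$ with $\sigma_i=0$. The function $\sigma\mapsto L(o^\sigma)$ is affine and nonnegative. Once the coordinates in $J$ are fixed, its zero set is a subcube or is empty, and only the largest element of that subcube can be exceptional. Hence there are at most $2^{|J|}$ exceptional vectors. If the conclusion fails, some $\sigma\ne(1,\dots,1)$ is exceptional for no cut. Fix it.

We claim that, for every $i$ with $\sigma_i=0$, the point $m^i+\lambda u^i$ satisfies all constraints and cuts for small $\lambda>0$. Since this point has $\delta>0$, the theorem follows.

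The claim holds for $P(\kappa,\varepsilon)$, because $a_{i0}=a_{i1}=1/2$ at $m^i$. Consider the next cut $L$, a $J$-cut with linear part $L^\circ$. For $i\notin J$, the points in question satisfy the disjunctions in $J$, and so they satisfy $L\ge0$.

Now let $j\in J$ and $\sigma_j=0$. Only the case $L(m^j)=0$ needs attention. Then $L(o^\sigma)=L(o^{\sigma+e_j})=0$. As $\sigma$ is not exceptional, there is $i\notin J$ with $\sigma_i=0$ and $L(m^i)=0$. Hence $L^\circ(u^i)\ge0$. A short step from $o^{\sigma+e_j}$ in the direction $-u^i+\omega_i-\omega_j$ stays in $S$, so $\gamma_i(L)-\gamma_j(L)\ge L^\circ(u^i)\ge0$. Consequently,

$$L^\circ(u^j)=L^\circ(u^i)+(|\sigma|+\varepsilon)\big(\gamma_i(L)-\gamma_j(L)\big)\ge0.\qquad\square$$

We now duplicate the term with $\kappa_h=0$. After this change, conventional cuts make almost no progress.

**Theorem 3.3.** *Let $\kappa=(\kappa_0,\kappa_1,\kappa_2)=(0,0,1)$ and $\varepsilon=2^{-2q-1}$. If a sequence of $J_t$-cuts, $t=1,\dots,N$, with $\sum_t2^{|J_t|}<2^q$ is added to $P(\kappa,\varepsilon)$, then the maximum of $\delta$ is still at least $1-2^{-q}$.*

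**Proof.** For $\sigma\in\{0,1\}^q$ define two points, both with $a_{j\sigma_j}=0$ and $a_{j,1-\sigma_j}=2$ for all $j$:

- $o^\sigma$ has $\delta=-1$, $w_j=\varepsilon/q$ and $a_{j2}=0$. It belongs to $S$.
- $z^\sigma$ has $\delta=1$, $w_j=0$ and $a_{j2}=1$. It violates only the equation in (2.2).

Let $\mu(L)=\min_j\gamma_j(L)$. Suppose that $\sigma'_i\ne\sigma_i$, and let $m$ be the midpoint of $o^\sigma$ and $o^{\sigma'}$. Then $m+\omega_l-\omega_i\in S$ for every $l$. Hence every inequality $L\ge0$ valid for $S$ satisfies

$$\gamma_i(L)-\mu(L)\le L(m).\tag{3.2}$$

Call $\sigma$ *exceptional* for a $J$-cut $L$ if it is the unique minimizer of $L(o^{\sigma'})$ among the $\sigma'$ that agree with it on $J$. There are at most $2^{|J|}$ such vectors, so we may fix a $\sigma$ that is exceptional for no cut. We show by induction on $t$ that the original constraints and the first $t$ cuts satisfy

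$$L(z^\sigma)-\varepsilon\mu(L)+t\varepsilon L(o^\sigma)\ge0.\tag{3.3}$$

For $t=0$, the left side is zero for the two halves of the equation. The other constraints have $\mu(L)=0$ and hold at $z^\sigma$.

Assume (3.3) for $t$. For $\sigma'$, $i$ and $m$ as above, put

$$p=\frac{z^\sigma-\varepsilon\omega_i+t\varepsilon o^\sigma+\varepsilon m}{1+(t+1)\varepsilon}.$$

By (3.2) and (3.3), $p$ lies in the current relaxation. It satisfies disjunction $j$ whenever $\sigma'_j=\sigma_j$. If the next cut $L$ is a $J$-cut, choose $\sigma'\ne\sigma$ agreeing with $\sigma$ on $J$ and having $L(o^{\sigma'})\le L(o^\sigma)$. Then $L(p)\ge0$, $L(m)\le L(o^\sigma)$ and $\gamma_i(L)\ge\mu(L)$. These give (3.3) for $L$ with $t+1$ in place of $t$. For the older inequalities, (3.3) persists because $L(o^\sigma)\ge0$.

Finally take $t=N$ and any $\sigma'\ne\sigma$. The point $p$ satisfies all the cuts and has $\delta\ge1-2(N+1)\varepsilon\ge1-2^{-q}$. □

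**Remark 3.1.** If each cut combines at most $r$ disjunctions, then at least $2^{q-r}$ cuts are needed to close more than a fraction $2^{-q}$ of the gap. Theorem 3.1 does not apply because its proof passes to a face on which the term with the large coefficient has been excluded. With three terms, the two remaining terms need not lie in such a face.

## 4. A separation from branch-and-cut

Theorem 3.3 leaves two objections open. Its proof relies on feasible points with poor objective values, which an objective cutoff would remove. Moreover, it considers only cuts from the given disjunctions. We now treat infeasible mixed 0-1 programs and a much larger class of cuts.

Let $\xi\in\{0,1\}^n$ be the binary variables and $z$ the continuous variables of a nonempty polytope $P$. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates. A pair $(L,Q)$ asserts that $L\ge0$ at all feasible points with $\xi$ in the subcube $Q$.

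**Definition 4.1.** A *refutation of degree $k$* is a sequence of pairs that starts with the constraints of $P$, each paired with $\{0,1\}^n$, and ends with $(-1,\{0,1\}^n)$. Every further pair $(L,Q)$ follows from earlier pairs $(L_l,Q_l)$ by one of two rules.

**(D)** $Q$ is the union of arbitrary sets $H_1,\dots,H_t$. For each $H=H_i$ there are constants $m_l\ge0$, indexed by earlier pairs with $Q_l\supseteq H$, such that $L(\xi,z)\ge\sum_lm_lL_l(\xi,z)$ for all $\xi\in H$ and all $z$. This step costs $t$.

**(M)** There are polynomials $m_l(\xi)$ of degree at most $k$, nonnegative on $Q$ and indexed by earlier pairs with $Q_l\supseteq Q$, such that $L(\xi,z)\ge\sum_lm_l(\xi)L_l(\xi,z)$ for all $\xi\in Q$ and all $z$. This step costs $1$.

The *size* of the refutation is its total cost.

By Farkas' lemma and the boundedness of $P$, rule (D) contains every cut from a $t$-term linear disjunction on the binary variables. This includes lift-and-project cuts (Balas, Ceria and Cornuéjols (1993)), split cuts and multi-row cuts. It also contains branching on variables with local cuts, and branching on general disjunctions after cuts at the root. Rule (M) contains the cuts certified by the $N$ and $N_+$ constructions of Lovász and Schrijver (1991), by level $k$ of Sherali and Adams (1994), and by sum-of-squares multipliers of degree $k$ in $\xi$, as in Lasserre (2001). Cuts may be reused freely and may have arbitrary real coefficients.

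We now describe the instances. Let $q\ge2$ be a power of two, $M=2q$ and $\ell=\log_2M$. Identify the field $F$ of $M$ elements with $\{0,1\}^\ell$. The $n=4\ell q$ binary variables form blocks $\xi_j=(x_j,y_j)$, $j=1,\dots,q$, with $x_j,y_j\in F^2$. For $u,v\in F^2$ let

$$G(u,v)=u_1v_1+u_2+v_2.$$

We say that $\xi$ *hits* $c\in F$ if $G(\xi_j)=c$ for some $j$, and that it *misses* $c$ otherwise. Since $M>q$, every $\xi$ misses some value.

For $h\in\{0,1\}^{4\ell}$, let $\Delta_{jh}(\xi)=\|\xi_j-h\|_1$, which is affine on $[0,1]^n$. Put $\kappa_{ch}=1$ if $G(h)=c$, and $\kappa_{ch}=0$ otherwise. Fix $k\ge1$. Let $d\le(n+1)^k$ be the number of multilinear monomials of degree at most $k$ in $\xi$, and set

$$\Lambda=d\cdot d!,\qquad U=4M,\qquad\varepsilon=(144M^2\Lambda\,2^n)^{-1}.$$

The polytope $P$ is defined by the following constraints, for all $c$, $j$ and $h$:

$$a_{cjh}+w_{cj}\ge\kappa_{ch}\delta_c,\qquad R_c:=\sum_jw_{cj}+\varepsilon\delta_c=0,\qquad|\delta_c|\le U,\tag{4.1}$$

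$$(\varepsilon/\ell)\Delta_{jh}(\xi)\le a_{cjh}\le U\Delta_{jh}(\xi),\qquad0\le\xi\le1,\qquad\sum_c\delta_c\ge1.\tag{4.2}$$

For fixed $k$, its encoding length is polynomial in $n$. By (4.2), $a_{cjh}=0$ if and only if $\xi_j=h$. So the mixed 0-1 program has the same feasible set as the FDP with disjunctions $\min_ha_{cjh}=0$. We aggregate these separately for each $c$, obtaining $g_c=\sum_j\min_ha_{cjh}$.

**Theorem 4.1.** *Consider the mixed 0-1 program (4.1)–(4.2).*

*(a) There is a sequence of $2q$ aggregated cuts, one for each $g_c$, that makes the relaxation empty. Each is derived from a basis at a vertex that maximizes $\sum_c\delta_c$ over the current relaxation.*

*(b) Every refutation of degree $k$ has size at least*

$$\frac{2^{n/8}}{4d^{\,2+4\log_2n}}=2^{n/8-O(k\log^2n)}.$$

*A refutation that uses only rule (D) has size at least $2^{n/8}$.*

Complete enumeration has size $2^n$, so the exponent is optimal up to a constant factor.

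The proof needs three lemmas. View $\{0,1\}^n$ as a matrix with rows $x=(x_j)$ and columns $y=(y_j)$. There are $M^{2q}$ of each, and we refer to both as *lines*. A *rectangle* is a set $X\times Y$. Subcubes are rectangles. Put $K=M^{3q/2}$, so that $M^{2q}/K=2^{n/8}$.

We shall keep a rectangle of points on which an invariant holds, and delete a few lines at each step. This follows the spirit of bottleneck counting (Haken (1985)) and of Garg, Göös, Kamath and Sokolov (2018). Lemma 4.1 is a standard point-line incidence bound (see Vinh (2011)). Lemma 4.2 adapts the rank-halving argument of Nisan and Wigderson (1995).

**Lemma 4.1.** *If every point of $X\times Y$ misses $c$, then $\min\{|X|,|Y|\}\le K$.*

**Proof.** Assume that the rectangle is nonempty. Let $A,B\subseteq F^2$ be the projections of $X,Y$ on a block, so that $G\ne c$ on $A\times B$. For uniformly random $v\in F^2$, each event $G(u,v)=c$ has probability $1/M$. Two distinct such events occur together with probability at most $1/M^2$. Hence the number of $u\in A$ with $G(u,v)=c$ has mean $|A|/M$ and variance at most $|A|/M$. Chebyshev's inequality gives $|B|/M^2\le M/|A|$. Multiplying over the blocks, we obtain $|X||Y|\le M^{3q}$. □

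**Lemma 4.2.** *Let $T=qM^3+1$ and $r\ge1$. Suppose that a real matrix on $X\times Y$ has rank at most $r$ and vanishes at every point that hits $c$. Then its nonzero entries can be covered by at most $KT^{\lfloor\log_2r\rfloor}$ lines.*

**Proof.** We use induction on $r$, noting that a zero matrix needs no lines. Take a block $j$ and one of the $M^3$ pairs $(u,v)$ with $G(u,v)=c$. The rows with $x_j=u$ and the columns with $y_j=v$ meet in a zero submatrix. So the ranks of these two strips sum to at most $r$. Select a strip of rank at most $\lfloor r/2\rfloor$, and cover its nonzero entries by induction.

Do this for all $qM^3$ choices. The rows and columns outside the selected strips form a rectangle in which every point misses $c$. By Lemma 4.1, $K$ further lines cover it. The total is at most $K$ if $r=1$, and at most $qM^3KT^{\lfloor\log_2r\rfloor-1}+K$ otherwise. □

Let $V(\xi)\in\{0,1\}^d$ be the vector of monomials of degree at most $k$. Call $Z\subseteq\{0,1\}^n$ *closed* if, for every $c$, the vectors $V(\xi)$ of the points of $Z$ that hit $c$ span those of all points of $Z$. By Cramer's rule, the coefficients can be taken at most $d!$ in absolute value, with at most $d$ of them nonzero. Hence, for nonempty closed $Z$, every polynomial $p$ of degree at most $k$ satisfies

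$$\max_{Z}|p|\le\Lambda\max\{|p(\xi)|:\ \xi\in Z\text{ hits }c\}\qquad\text{for all }c.\tag{4.3}$$

**Lemma 4.3.** *Let $\varphi$ be an affine function of $\xi$, and let $\tau=KT^{\lfloor\log_2d\rfloor}$. One can delete at most $4d^2\tau$ lines from a rectangle $X\times Y$ so that every remaining point $\xi$ belongs to a closed set $Z\subseteq X\times Y$ on which $\varphi\le\varphi(\xi)$. The set $Z$ may use deleted lines.*

**Proof.** First, any rectangle can be made closed by removing at most $d\tau$ lines. Indeed, if it is not closed, some polynomial of degree at most $k$ vanishes at its points that hit some $c$, but not at all its points. As a matrix, this polynomial has rank at most $d$. By Lemma 4.2, removing at most $\tau$ lines makes it vanish everywhere. This lowers the dimension of the span of the vectors $V$, which can happen at most $d$ times.

Now write $\varphi=\varphi_1(x)+\varphi_2(y)$. Order the rows by increasing $\varphi_1$ and the columns by increasing $\varphi_2$. Scan the rows in order, selecting a row whenever its vector of monomials in $x$ of degree at most $k$ is independent of those already selected. Call the selected rows a *layer*. Repeat on the unselected rows until there are $d\tau+1$ layers, some possibly empty. Do the same for the columns. Delete all the layers, which contain at most $2d(d\tau+1)\le4d^2\tau$ lines.

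Let $\xi=(x,y)$ remain. In every row layer, the rows preceding $x$ span the monomial vector of $x$, and likewise for $y$. Take the rectangle of all rows of $X$ up to $x$ and all columns of $Y$ up to $y$. Remove at most $d\tau$ lines to obtain a closed rectangle $X'\times Y'$. At least one row layer and one column layer lose no line in this removal. Therefore every polynomial of degree at most $k$ that vanishes on $X'\times Y'$ vanishes on $\{x\}\times Y'$, and then at $(x,y)$. So $Z=(X'\times Y')\cup\{\xi\}$ is closed, and $\varphi\le\varphi(\xi)$ on it. □

**Proof of Theorem 4.1.** (a) Suppose that $\delta_c\le0$ has been added for all $c$ in a proper subset $F_0$ of $F$. Set every coordinate of $\xi$ to $1/2$, so that $\Delta_{jh}=2\ell$. For $c\in F_0$, take $\delta_c=0$, $w_{cj}=0$ and $a_{cjh}=1$. For the other $c$, take $\delta_c=U$, $w_{cj}=-\varepsilon U/q$ and $a_{cjh}=\kappa_{ch}U+\varepsilon U/q$.

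This point lies in the current relaxation and maximizes $\sum_c\delta_c$. For any chosen $c\notin F_0$, it makes the corresponding copy of (2.2) tight. The same is then true of some optimal vertex, and Lemma 2.1 gives the cut $\delta_c\le0$. After $M=2q$ cuts, the constraint $\sum_c\delta_c\ge1$ cannot hold.

(b) *The invariant.* Substitute $a_{cjh}=U\Delta_{jh}(\xi)$ throughout the refutation. This preserves both rules. Every inequality now has the form

$$L=\varphi(\xi)+\sum_cb_c\delta_c+\sum_{c,j}\gamma_{cj}w_{cj}$$

with $\varphi$ affine. Let $\mu_c(L)=\min_j\gamma_{cj}$. The function $L-\sum_c\mu_c(L)R_c$ has coefficients

$$\tilde b_c=b_c-\varepsilon\mu_c(L),\qquad\tilde\gamma_{cj}=\gamma_{cj}-\mu_c(L)\ge0.$$

Let $o^c\in\mathbb R^F$ have entry $3M$ in position $c$ and $-2$ elsewhere. Define

$$E(L;\xi,c)=\varphi(\xi)+\tilde b\cdot o^c,\qquad N(L;\xi)=\|\tilde b\|_1+\sum_j\tilde\gamma_{G(\xi_j),j}\ \ge0.$$

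Note that $\|o^c-o^{c'}\|_\infty\le4M$. We maintain a rectangle $\mathcal A$ and a number $\rho\in[1/2,1]$ such that every pair $(L,Q)$ obtained so far satisfies

$$E(L;\xi,c)\ge\rho N(L;\xi)\qquad\text{for all }\xi\in\mathcal A\cap Q\text{ and all }c\text{ missed by }\xi.\tag{4.4}$$

Initially $\mathcal A=\{0,1\}^n$ and $\rho=1$. We check the original constraints.

- For $\pm R_c$, both sides of (4.4) are zero.
- For constraints in $\xi$ alone, $N=0\le E$.
- For $U\pm\delta_c$, we have $E\ge M$ and $N=1$.
- For $\sum_c\delta_c-1$, we have $E=M+1$ and $N=M$.
- For $U\Delta_{jh}+w_{c'j}-\kappa_{c'h}\delta_{c'}$, all $\mu_c$ vanish and $N\le2$. If $\xi_j\ne h$, then $E\ge M\ge2$. If $\xi_j=h$ and $G(h)\ne c'$, then $E=N=0$. If $\xi_j=h$ and $G(h)=c'$, then $c'$ is not the missed value, and $E=N=2$.

*Combining inequalities.* Suppose that, at some $\xi\in\mathcal A$, we have $L(\xi,z)\ge\sum_lm_lL_l(\xi,z)$ for all $z$. Here $m_l\ge0$, and the $L_l$ satisfy (4.4) at $\xi$. The coefficients of $z$ on the two sides must agree. Hence

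$$D_c:=\mu_c(L)-\sum_lm_l\mu_c(L_l)\ge0,$$

and

$$\sum_lm_l\tilde\gamma_{cj}(L_l)=\tilde\gamma_{cj}(L)+D_c,\qquad\sum_lm_l\tilde b_c(L_l)=\tilde b_c(L)+\varepsilon D_c.$$

Let $D\ge\max_cD_c$. Then

$$\sum_lm_lE(L_l;\xi,c)\le E(L;\xi,c)+3M\varepsilon D,$$

$$\sum_lm_lN(L_l;\xi)\ge N(L;\xi)-M\varepsilon D+\sum_jD_{G(\xi_j)}.$$

For every $c$ missed by $\xi$, (4.4) now gives

$$E(L;\xi,c)+4M\varepsilon D\ \ge\ \rho\Big(N(L;\xi)+\sum_jD_{G(\xi_j)}\Big).\tag{4.5}$$

So the invariant passes to $L$ up to the error $4M\varepsilon D$. We bound $D$ by applying (4.5) at other points, where $\varphi$ is no larger.

Let $(L,Q)$ be the next pair, with data $\varphi$ and $\tilde b$. For each rule we shall delete some lines from $\mathcal A$. For each remaining $\xi\in Q$ and each $c$ missed by $\xi$, we shall find a $D$ for which (4.5) holds and

$$\rho D\le\Lambda\big(W+4M\|\tilde b\|_1\big),\qquad\text{where }W=E(L;\xi,c)+4M\varepsilon D.\tag{4.6}$$

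This suffices. By (4.5), $W\ge\rho N(L;\xi)\ge\rho\|\tilde b\|_1$. Since $\rho\ge1/2$, (4.6) gives $D\le18M\Lambda W$, and so $4M\varepsilon D\le2^{-n-1}W$. Therefore

$$E(L;\xi,c)\ge(1-2^{-n-1})W\ge(1-2^{-n-1})\rho N(L;\xi).$$

Thus (4.4) is restored when $\rho$ is multiplied by $1-2^{-n-1}$. In the two cases below, $\mathcal A$ denotes the rectangle before the deletions.

*Rule (M).* Apply Lemma 4.3 to $\mathcal A\cap Q$ and $\varphi$. Let $\xi$ remain, and let $Z$ be its closed set. Each $D_c$ is now a polynomial of degree at most $k$ that is nonnegative on $Q$. Let $D$ be the largest value taken on $Z$ by any of these polynomials, and let it be attained by $D_{c^*}$.

By (4.3), some $\xi'\in Z$ hits $c^*$ and has $D_{c^*}(\xi')\ge D/\Lambda$. Let $c'$ be missed by $\xi'$. From (4.5) at $\xi'$ and $\varphi(\xi')\le\varphi(\xi)$, we obtain

$$\rho D/\Lambda\le E(L;\xi',c')+4M\varepsilon D\le W+4M\|\tilde b\|_1.$$

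This is (4.6).

*Rule (D).* Consider one of the sets $H$. For $\xi\in\mathcal A\cap H$, let

$$Z(\xi)=\{\xi'\in\mathcal A\cap H:\ \varphi(\xi')\le\varphi(\xi)\}.$$

Call $\xi$ *bad* if some value is missed by every point of the smallest rectangle containing $Z(\xi)$. If bad points exist, take one with the largest $\varphi$. Its rectangle contains all the bad points. By Lemma 4.1, deleting at most $K$ lines removes them. Do this for each $H$.

Let $\xi\in H$ remain. The multipliers for $H$ are constant, and so are the $D_c$. Put $D=D_{c^*}=\max_cD_c$. As $\xi$ is not bad, there are $(x,y),(x',y')\in Z(\xi)$ such that $(x,y')$ hits $c^*$. The points $(x,y')$ and $(x',y)$ need not lie in $H$. They do lie in $\mathcal A$ and in every $Q_l\supseteq H$, because these sets are rectangles.

Let $L'=\sum_lm_lL_l$. It has the same coefficients of $z$ as $L$, and its $\xi$-part $\psi$ satisfies $\psi\le\varphi$ on $H$. Since $\psi$ is affine,

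$$\psi(x,y')+\psi(x',y)=\psi(x,y)+\psi(x',y')\le2\varphi(\xi).$$

Apply (4.5) to $L'$ at $(x,y')$ and at $(x',y)$, each with a value that it misses. The right sides are at least $\rho D$ and $0$, respectively. Adding the two inequalities gives $\rho D\le2(W+4M\|\tilde b\|_1)$. As $\Lambda\ge2$, this implies (4.6).

*Counting.* Rule (D) deletes at most $K$ lines per unit of cost. Since $T\le n^4$, rule (M) deletes at most $4d^2\tau\le4d^{\,2+4\log_2n}K$ lines. Suppose that a refutation is smaller than asserted. Then it has fewer than $2^n$ steps, so $\rho$ stays at least $1/2$. Also, fewer than $2^{n/8}K=M^{2q}$ lines are deleted, so $\mathcal A$ stays nonempty. But the final inequality $L=-1$ has $E=-1$ and $N=0$. This contradicts (4.4), and completes the proof. □

**Remark 4.1.** The exclusion of branching on continuous variables is needed. On the branch $\delta_c\ge0$, each $w_{cj}\ge0$ is a conventional cut, and the sum of these cuts gives $\delta_c\le0$. The aggregated cut reaches the same conclusion from a tableau, without being given this branching.

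## 5. A numerical illustration with two complementarity conditions

Take $P(\kappa,\varepsilon)$ with $\kappa=(0,1)$, $q=2$ and $\varepsilon=1$. The disjunctions are $a_{10}a_{11}=0$ and $a_{20}a_{21}=0$. Choose $t=1-\delta$, the four slacks $s_{jh}$ and $a_{10}$ as nonbasic variables. The tableau contains the rows

$$a_{11}=1-t+a_{10}-s_{10}+s_{11},$$

$$a_{20}=1-t-a_{10}+s_{10}+s_{20},$$

$$a_{21}=2-2t-a_{10}+s_{10}+s_{21}.$$

Only the second disjunction is violated at this vertex. The disjunctive cut principle of Balas (1975), applied to $a_{20}\le0$ or $a_{21}\le0$, gives

$$t+a_{10}-\tfrac12s_{10}\ge1.$$

This cut admits the point at which $a_{10}=1$ and the other nonbasic variables vanish. That point has $\delta=1$, so the bound does not move. The violation has only passed from the second disjunction to the first.

Now consider $g=\min\{a_{10},a_{11}\}+\min\{a_{20},a_{21}\}$. Along the ray of $a_{10}$, the first summand grows as fast as the second falls, so $g$ stays equal to $1$. The only finite intercept belongs to $t$. The aggregated cut is $t\ge1$, which gives the optimal value. Its strength comes from including a disjunction that the current vertex already satisfies.

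## Conclusion

Summing facial disjunctions into one reverse convex constraint can save exponentially many cuts. For two-term disjunctions, the ordinary convexity cut has this advantage in exact derivations, but polynomially many conventional cuts approximate it. With three terms, even a small fraction of its effect can require exponentially many. On the mixed 0-1 programs of Section 4, aggregated cuts are exponentially stronger than variable branching, disjunctive cuts on the binary variables and fixed-degree multiplier cuts used together.

These are worst-case statements. They use suitably chosen bases, and Theorems 3.3 and 4.1 use a coefficient that is exponentially small, although of polynomial encoding length. We have not determined whether Theorem 3.1 extends to the negative edge extension cuts considered by Sen and Sherali, or whether Theorem 4.1 extends to multipliers that involve the continuous variables.
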